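# The Delay Margin of Damped Jacobi Localization under Nearly Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi algorithm localizes a synchronous sensor network consistently from repeated relative measurements, whatever the noise covariances are. This paper determines how far that guarantee extends to messages with bounded, adversarial delays that may change their order. Let $\gamma$ be the step size, and let each inverse covariance be within relative distance $\varepsilon$ of a multiple of the identity. For $\varepsilon=0$, all bounded delays are harmless. For every $\varepsilon\in(0,1/2]$, we construct seven sensors in the plane whose estimates diverge almost surely under periodic delays of size $O(\gamma^{-1}\log^2(1/\varepsilon))$. We then prove that this order is exact as $\varepsilon\to0$. If $\gamma\le1/2$, the number of sensors is fixed, and the noise levels differ by at most a fixed power of $1/\varepsilon$, then all delays below a constant times $\gamma^{-1}\log^2(1/\varepsilon)$ preserve mean-square and strong consistency.

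## I. Introduction

Sensors that cooperate on an estimation task must usually find out where they are. Atanasov, Tron, Preciado, and Pappas [1] do this by running a Jacobi iteration on running averages of relative measurements. Their Theorem 2 shows that the location estimates are mean-square and strongly consistent on every connected graph, for all positive definite noise covariances. Their analysis of joint localization and target estimation starts from this fact.

That theorem assumes that each sensor knows the current estimates of its neighbors. When the noise is isotropic the assumption is unimportant, because the iteration takes convex combinations and tolerates any bounded delay. Otherwise the weights are matrices, and a matrix-weighted average can leave the convex hull of its arguments. If the anisotropy is $\varepsilon$, one update does so by a relative amount $O(\varepsilon)$. One might therefore expect a damped iteration to tolerate delays that are polynomial in $1/\varepsilon$. We show that the correct scale is the square of $\log(1/\varepsilon)$.

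***Assumptions and contributions.*** We use the measurement model of [1] and add a step size $\gamma$ and time-varying delays. The delays are arbitrary up to a bound, so messages may be used out of order. Write $\ell=\ln(1/\varepsilon)$.

- We construct a seven-sensor network on which periodic delays of size $O(\ell^2/\gamma)$ cause exponential divergence, for every $\gamma\in(0,1]$. Its noise levels differ by a power of $1/\varepsilon$. A variant with polynomially many sensors has equal noise levels.
- We prove a matching guarantee. For $\gamma\le1/2$, a fixed number of sensors, noise levels within a fixed power of $1/\varepsilon$ of each other, and small $\varepsilon$, delays up to a constant times $\ell^2/\gamma$ preserve consistency.
- The guarantee rests on an inequality for the total variation of a martingale that takes few values at each time, which we prove from first principles.

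***Related work.*** Jacobi localization is due to Barooah and Hespanha [2], and failing links are studied in [2], [3]. To our knowledge, the proofs for failing links require covariances that are all diagonal or all equal. The iteration then splits into scalar ones, which satisfy the condition of Chazan and Miranker [4]. Other asynchronous schemes appear in [5], [6]. Wu et al. [7] obtain delay-independent step sizes with scalar averaging weights. Rao and Vyavahare [8] treat matrix weights with random updates that use current neighbor values.

For general matrix weights and adversarial delays, the best guarantees we know are of two kinds [9]. Descent arguments allow delays of order $1/\gamma$ and gain nothing as $\varepsilon\to0$. Contraction arguments allow all delays but need a strong connection to the reference sensor (see Sec. II). In the setting above, our guarantee improves the first by a factor of order $\ell^2$, and our example rules out any further improvement in order.

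Several ideas come from the *coin problem*, in which a program with few states must detect a small bias. Recursive amplification is classical [10], and its use with little memory appears in [11], [12]. Conditioning on part of the randomness to reduce the number of states is modeled on the random restrictions of [11], [13]. For programs with $m$ states and $h$ steps, [11], [13], [14] give sensitivity bounds of the form $O(\log h)^{O(m)}$. These are the closest relatives of Lemma 2. A bound of that form would lose a factor $\log\ell$ here, because we need $m$ proportional to $\log h$.

***Paper organization.*** Sec. II defines the delay margin. Sec. III presents the example, Sec. IV the guarantee, and Sec. V combines them. The main proofs are in the appendices.

## II. Problem Formulation

Sensors $1,\dots,n$ have locations $x_i\in\mathbb R^d$ and form a connected undirected graph. The neighbors of $i$ are $\mathcal N_i$. Sensor 1 is the reference, so $\hat x_1(t)=x_1=0$. At each time $t\ge0$, every edge supplies a measurement
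$$s_{ij}(t)=-s_{ji}(t)=x_j-x_i+\nu_{ij}(t),\qquad \nu_{ij}(t)\sim\mathcal N(0,W_{ij}^{-1}),$$
with $W_{ij}=W_{ji}\succ0$. The noises are independent across edges and times. A bar denotes the average over times $0,\dots,t$.

Put $P_{ij}=(\sum_{k\in\mathcal N_i}W_{ik})^{-1}W_{ij}$. Each sensor $i\ge2$ runs
$$\hat x_i(t+1)=(1-\gamma)\hat x_i(t)+\gamma\sum_{j\in\mathcal N_i}P_{ij}\bigl(\hat x_j(t-\tau_{ij}(t))-\bar s_{ij}(t)\bigr).\tag{1}$$
The nonnegative integers $\tau_{ij}(t)$ form the *schedule*. The initial estimates are deterministic, and $\hat x_i(t)=\hat x_i(0)$ for $t<0$. The algorithm of [1] is the case $\gamma=1$, $\tau_{ij}\equiv0$. The errors $e_i=\hat x_i-x_i$ satisfy
$$e_i(t+1)=(1-\gamma)e_i(t)+\gamma\sum_{j\in\mathcal N_i}P_{ij}\bigl(e_j(t-\tau_{ij}(t))-\bar\nu_{ij}(t)\bigr).\tag{2}$$
We call (1) *consistent* if $e(t)\to0$ almost surely and in mean square, for all initial estimates.

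Let $w_{ij}$ be the midpoint of the extreme eigenvalues of $W_{ij}$, so that $1/w_{ij}$ is the noise level of the edge. The network has *anisotropy at most $\varepsilon$* if
$$W_{ij}=w_{ij}(I+E_{ij}),\qquad\|E_{ij}\|\le\varepsilon$$
on every edge. Equivalently, each covariance has condition number at most $(1+\varepsilon)/(1-\varepsilon)$. Put $p_{ij}=w_{ij}/\sum_kw_{ik}$ and $E_i=\sum_jp_{ij}E_{ij}$. For $\varepsilon\le1/3$,
$$P_{ij}=p_{ij}(I+\Xi_{ij}),\qquad\|\Xi_{ij}\|\le3\varepsilon,\qquad\sum_jp_{ij}\Xi_{ij}=0,\tag{3}$$
where $\Xi_{ij}=(I+E_i)^{-1}(E_{ij}-E_i)$.

Let $H_i$ be the expected number of steps that the random walk with probabilities $p_{ij}$ needs to reach sensor 1 from $i$. We call $H=\max_iH_i$ the *hitting time*. The commute-time identity gives $H\le n^3\max w_{ij}/\min w_{ij}$.

If $3\varepsilon H\le1$, all bounded delays are tolerated. Indeed,
$$\sum_j\|P_{ij}\|H_j\le(1+3\varepsilon)(H_i-1)<H_i,$$
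so (2) contracts the norm $\max_{i\ge2}|e_i|/H_i$. The question of interest concerns hitting times that are larger powers of $1/\varepsilon$.

**Problem (Delay Margin).** Fix $n$, $d$, and $a\ge1$. Consider all networks with $n$ sensors in $\mathbb R^d$, anisotropy at most $\varepsilon$, and $H\le\varepsilon^{-a}$. Let $B^*(\varepsilon,\gamma)$ be the supremum of the numbers $B$ such that (1) is consistent on all these networks, under all schedules bounded by $B$. Find the order of $B^*$ as $\varepsilon\to0$.

## III. Divergence under Periodic Delays

Delays give the iteration a memory. If a sensor receives the same old messages for long enough, its estimate settles at their weighted average, and its neighbors can read that value later. A schedule can thus treat time slots as registers and run a program on them.

Our program first magnifies the anisotropy and then uses it. Let
$$Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad X=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
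For $U\in\{Z,X\}$, $q\in[0,1]$, and $p,o\in\mathbb R^2$, define
$$G^U_q(p,o)=\tfrac12(I+qU)p+\tfrac12(I-qU)o.$$

**Lemma 1.** *(i) If $G=G_q^U$ and $r=G(p,o)$, then*
$$G\bigl(G(p,r),G(r,o)\bigr)=G^U_{q'}(p,o),\qquad q'=(3q-q^3)/2.$$
*(ii) Define*
$$r_1=G^Z_q(p,o),\quad r_2=G_q^Z(o,p),\quad r_3=G_q^X(p,r_1),\quad r_4=G_q^X(p,r_2),\quad p'=G_q^Z(r_3,r_4).$$
*Then $p'-o=Q_q(p-o)$, where $Q_q$ has eigenvalues $\frac12+\frac14(1+q^2)(1\pm q)$.*

Part (i) is amplification by a majority of three. It raises $q$ from $\varepsilon/2$ to $0.9$ in $O(\ell)$ levels of recursion. Part (ii) then has an eigenvalue above $1.35$. The recursion needs $O(\ell)$ registers. It runs for polynomially many rounds, so each register needs a slot of $O(\ell/\gamma)$ steps to stay accurate. The product of these two quantities is the delay.

**Theorem 1.** *There are absolute constants $C$ and $a_0\ge1$ with the following property. For every $d\ge2$, $\varepsilon\in(0,1/2]$, and $\gamma\in(0,1]$, there are a network with seven sensors, anisotropy at most $\varepsilon$, and $H\le\varepsilon^{-a_0}$, and a periodic schedule bounded by $C\ell^2/\gamma$, such that for all initial estimates*
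$$\limsup_{t\to\infty}\frac1t\ln\|e(t)\|>0\ \text{ almost surely},\qquad\sup_t\mathbb E\|e(t)\|^2=\infty.$$
*The same conclusion holds for a network with at most $\varepsilon^{-a_0}$ sensors, anisotropy at most $\varepsilon$, and $w_{ij}=1$ on every edge.*

## IV. Consistency under Shorter Delays

We now show that no schedule does substantially better than this program. Trace an error backward in time with a random walker that uses the scalar weights $p_{ij}$. By (3), the errors seen by the walker form a martingale, up to a drift of at most $3\varepsilon$ times their expected increments. It is therefore enough to bound the total variation of the walker's martingales by much less than $1/\varepsilon$.

Damping makes walkers at nearby times merge. With delays up to $T/\gamma$, all walkers merge into $O(n+nT/\ell)$ groups before the anisotropy has a noticeable effect. This leads to martingales with few values. Define
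$$F(m,r)=140^m\binom{m+r}{m}.$$

**Lemma 2.** *Let $M_0,\dots,M_h$ be a martingale on a finite probability space, with values in $[0,1]$ and constant $M_0$. Suppose that each $M_k$ with $k<h$ takes at most $m$ values. Then, for every integer $r\ge0$,*
$$\mathbb E\sum_{k<h}|M_{k+1}-M_k|\le F(m,r)\bigl(3(r+1)M_0+2^{-r}\bigr)+4h\,2^{-r}.$$

We use the lemma with $r$ of order $\ell$ and with $m$ a small multiple of $\ell$. Then $F(m,r)$ is a small power of $1/\varepsilon$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $d\ge1$, and $a\ge1$, there is $\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $0<\gamma\le1/2$, then (1) is consistent on every network with $n$ sensors in $\mathbb R^d$, anisotropy at most $\varepsilon$, and $H\le\varepsilon^{-a}$, under every schedule with*
$$\tau_{ij}(t)\le\frac{c}{n\ln(1+a)}\cdot\frac{\ell^2}{\gamma}.$$

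## V. The Delay Margin

The example extends to any $n\ge7$ by joining the additional sensors to sensor 1 alone. This changes neither $H$ nor the errors of the original sensors. Theorems 1 and 2 therefore solve the problem of Sec. II.

**Theorem 3.** *Fix $n\ge7$, $d\ge2$, and $a\ge a_0$. As $\varepsilon\to0$, uniformly in $\gamma\in(0,1/2]$,*
$$B^*(\varepsilon,\gamma)=\Theta\!\left(\frac{\ln^2(1/\varepsilon)}{\gamma}\right).$$

In this class of networks, the anisotropy needed to destroy consistency is thus only $\exp(-\Theta(\sqrt{\gamma B}))$ when the delay bound $B$ makes $\gamma B$ large.

The result concerns orders of growth, and we have not optimized the constants. The divergence in Theorem 1 is slow, since one period of the schedule has polynomially many rounds. The schedule also reorders messages. Theorem 2 applies to protocols that discard out-of-order messages, but Theorem 1 does not.

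## VI. Conclusion

The consistency theorem of [1] holds for all covariances, but its extension to delayed messages is sensitive to very small anisotropy. For networks of fixed size with polynomial hitting time, and for step sizes at most $1/2$, it extends to delays of order $\gamma^{-1}\log^2(1/\varepsilon)$ and, in the worst case, no further.

Two questions remain. We do not know whether the dependence on $n$ and $a$ in Theorem 2 can be removed, or what the margin is when messages keep their order.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* All the operations commute with translations, so take $o=0$. For (i), put $A=(I+qU)/2$. The coefficient of $p$ is
$$A\bigl(A+(I-A)A\bigr)+(I-A)A^2=3A^2-2A^3=\tfrac12(I+q'U),$$
because $U^2=I$.

For (ii), put $A_\pm=(I\pm qZ)/2$ and $B_\pm=(I\pm qX)/2$. Since $ZB_-Z=B_+$,
$$Q_q=B_++A_+B_-A_++A_-B_-A_-=B_++\tfrac12(B_-+q^2B_+)=\tfrac12I+\tfrac12(1+q^2)B_+.$$
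The eigenvalues of $B_+$ are $(1\pm q)/2$. ∎

*Proof of Theorem 1.* We take $d=2$. For larger $d$, pad $Z$ and $X$ with zeros, so that the first two coordinates evolve on their own.

**The network.** Let $K\ge2$ be an integer, chosen below. The complete graph on sensors $2,\dots,7$ splits into five perfect matchings. Keep four, label them by the *types* $(u,v)\in\{\pm1\}^2$, and give their edges the weights
$$W_{uv}=I+\tfrac\varepsilon2(uZ+vX).$$
Join each of these six sensors to sensor 1 with weight $I/K$. The anisotropy is at most $\varepsilon$, and $H=4K+1$.

Use one delay $\tau_{uv}(t)$ on all links of type $(u,v)$, in both directions. Let $y(t)$ be the mean of the six errors. Since each type is a perfect matching, (2) gives
$$y(t+1)=(1-\gamma)y(t)+\frac{\gamma\theta}{4}\sum_{u,v}W_{uv}\,y(t-\tau_{uv}(t))+\gamma\bar\nu(t),\qquad\theta=\frac{4K}{4K+1}.\tag{4}$$
The noises on the matchings cancel. Thus $\bar\nu$ is the running average of independent, identically distributed, nondegenerate Gaussian vectors $\nu(t)$, which come from the edges at sensor 1.

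For the second network, take $4K+2$ sensors besides sensor 1 and $K$ perfect matchings of each type, all edge-disjoint. Join each sensor to sensor 1 with weight $I$. The mean error again satisfies (4), so the rest of the proof covers both networks.

**Registers.** Ignore the noise for now. Divide time into rounds of $m$ slots, each of $L$ steps. Let $Y[k]$ be the value of $y$ at the end of slot $k$ of the previous round. Throughout a slot of the current round, each type reads one fixed $Y[k]$. All delays are then less than $2mL$.

Put $q_0=\varepsilon/2$. The sum $\frac14\sum W_{uv}y(t-\tau_{uv}(t))$ can be made equal to any of the following *instructions*:

- $Y[k']$, if all four types read $k'$;
- $G^Z_{q_0}(Y[k'],Y[k''])$, if the types with $u=1$ read $k'$ and the others read $k''$;
- $G^X_{q_0}(Y[k'],Y[k''])$, if the types are split according to $v$.

If slot $k$ has instruction $\mathcal I_k$, the new registers are
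$$Y'[k]=\delta Y'[k-1]+(1-\delta)\theta\,\mathcal I_k(Y),\qquad Y'[0]:=Y[m],\quad\delta=(1-\gamma)^L.\tag{5}$$
We compare this with the *ideal* round $Y'[k]=\mathcal I_k(Y)$. Registers that are not being assigned copy themselves.

**The ideal program.** Put $q_{j+1}=(3q_j-q_j^3)/2\in[0,1]$, and let $J$ be the first index with $q_J\ge0.9$. Since $q_{j+1}\ge1.09q_j$ for $j<J$, we have $J=O(\ell)$. By Lemma 1(i) and induction, $G^U_{q_j}$ can be evaluated in $4^j$ ideal rounds with $3j$ auxiliary registers, using only copies and $G^U_{q_0}$.

Take $m=3J+6$. The six further registers hold $p,o,r_1,\dots,r_4$. A *cycle* first copies $o$ into every register except $p$. It then makes the five calls of Lemma 1(ii) with $q=q_J$, storing $p'$ in $p$. A cycle has $N_0=5\cdot4^J+1$ rounds, and the schedule repeats it forever. Let $\mathsf M_0$ and $\mathsf M$ be the ideal and actual cycle maps.

**Accuracy.** Take $L=\lceil\gamma^{-1}\ln K\rceil$, so that $\delta\le1/K$. Count the initial copying round as part of the first call. Within a call only one matrix $U$ occurs. In its eigenbasis, both the ideal and the actual rounds act on each coordinate by nonnegative weights with sum at most one. They are therefore nonexpansive in the maximum norm over registers and coordinates. By (5), they differ in that norm by at most $2\delta+1-\theta\le3/K$.

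Now use the norm $\max_k|Y[k]|$, where $|\cdot|$ is Euclidean. Each call has norm at most $\sqrt2$, and its two versions differ by at most $3\sqrt2N_0/K$. Telescoping over the five calls gives
$$\|\mathsf M_0\|\le6,\qquad\|\mathsf M-\mathsf M_0\|\le90N_0/K.\tag{6}$$

**An unstable eigenvalue.** Because of the initial copying round, $\mathsf M_0=\mathsf S\mathsf R$, where $\mathsf R$ extracts $(p,o)$, $\|\mathsf R\|\le1$, and $\|\mathsf S\|\le6$. By Lemma 1(ii),
$$\mathsf R\mathsf S=\begin{bmatrix}Q_q&I-Q_q\\0&I\end{bmatrix}.$$
For $q\in[0.9,1]$, this matrix has one eigenvalue in $[1.35,1.5]$ and the others in $[0.5,1]$. By compactness, its resolvent on the circle $|z-3/2|=1/4$ is bounded by an absolute constant. The same is then true of
$$(z-\mathsf M_0)^{-1}=z^{-1}\bigl(I+\mathsf S(z-\mathsf R\mathsf S)^{-1}\mathsf R\bigr).$$
Hence there is an absolute $c_0\in(0,1)$ such that, if $\|\mathsf M-\mathsf M_0\|\le c_0$, no matrix on the segment from $\mathsf M_0$ to $\mathsf M$ has an eigenvalue on this circle. As $\mathsf M_0$ has an eigenvalue inside the circle, so does $\mathsf M$. Call it $\lambda$, and note that $|\lambda|>5/4$.

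By (6), it suffices to take $K=\lceil90N_0/c_0\rceil=\varepsilon^{-O(1)}$. This gives the stated bounds on $H$ and on the size of the second network. It also gives $2mL=O(\ell^2/\gamma)$.

**The noise excites this mode.** Let $\psi$ be a nonzero row vector with $\psi\mathsf M=\lambda\psi$, and let $Y_j$ be the registers after $j$ cycles of (4). Since $\bar\nu(t)$ is almost surely bounded,
$$\lambda^{-j}\psi Y_j\longrightarrow\zeta=\psi Y_0+\sum_{t\ge0}b_t\bar\nu(t)=\psi Y_0+\sum_{s\ge0}\Bigl(\sum_{t\ge s}\frac{b_t}{t+1}\Bigr)\nu(s),$$
where the deterministic row vectors $b_t$ decay geometrically.

Consider the inputs at the last step of each slot in the last round of the first cycle. They enter $Y_1$ through a block triangular matrix with diagonal blocks $\gamma I$. Hence some $b_t$ is nonzero, and so is one of the inner sums. The real or imaginary part of $\zeta$ is therefore a nondegenerate Gaussian, and $\zeta\neq0$ almost surely.

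It follows that $\|Y_j\|$ grows exponentially almost surely. Each register is a mean of sensor errors, which proves the first claim. Fatou's lemma gives the second. ∎

## Appendix B: Proof of Lemma 2

We first prove a version suited to induction.

**Lemma 3.** *Let $M$ be a real martingale on a finite probability space, $\sigma$ a bounded stopping time, and $\mathcal T$ a finite deterministic set of times. Let $\delta>0$ and $z\in\mathbb R$, and let $m,r\ge0$ be integers. Suppose that for each $k\in\mathcal T$, on the event $\{k<\sigma\}$, $M_k$ takes at most $m$ values, all within $2^r\delta$ of $z$. Then*
$$\mathbb E\sum_{k\in\mathcal T}\mathbf 1_{\{k<\sigma\}}\bigl(|M_{k+1}-M_k|-4\delta\bigr)\le F(m,r)\,\beta,\qquad\beta:=2^r\delta+\mathbb E|M_\sigma-z|.\tag{7}$$

*Proof.* We use induction on $m$. Discard the times with $\mathbb P(k<\sigma)=0$. If $m=0$, none remain.

Let $m\ge1$. Let $\rho_k$ be the largest distance between $M_k$ and $\mathbb E[M_k\mid k<\sigma]$ on $\{k<\sigma\}$. Then $\rho_k\le2^{r+1}\delta$. Split $\mathcal T$ into the classes
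$$\mathcal T_*=\{k:\rho_k\le2\delta\},\qquad\mathcal T_j=\{k:2^{j+1}\delta<\rho_k\le2^{j+2}\delta\}\quad(0\le j<r).$$

**Centering.** Fix a nonempty class, list its times as $k_1<\dots<k_p$, and put $k_{p+1}=\infty$. Define
$$A_i=\{k_i<\sigma\},\quad\widetilde M_i=M_{k_i\wedge\sigma},\quad c_i=\mathbb E[\widetilde M_i\mid A_i],\quad U_i=\mathbf 1_{A_i}(\widetilde M_i-c_i),$$
with $c_{p+1}=z$ and $U_{p+1}=0$. Then
$$\widetilde M_{i+1}-\widetilde M_i=U_{i+1}-U_i+\eta_i,\qquad\eta_i=\mathbf 1_{A_{i+1}}(c_{i+1}-c_i)+\mathbf 1_{A_i\setminus A_{i+1}}(M_\sigma-c_i).\tag{8}$$

Since $\widetilde M$ is a martingale and $\mathbb EU_i=0$, we have $\mathbb E\eta_i=0$. The first term of $\eta_i$ has constant sign, so its expected absolute value is at most that of the second. The events $A_i\setminus A_{i+1}$ are disjoint and $|c_i-z|\le2^r\delta$. Therefore
$$\mathbb E\sum_i|\eta_i|\le2\beta.\tag{9}$$

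**The class $\mathcal T_*$.** Jensen's inequality and (8) give
$$\mathbb E\,\mathbf 1_{A_i}|M_{k_i+1}-M_{k_i}|\le\mathbb E|\widetilde M_{i+1}-\widetilde M_i|\le4\delta\,\mathbb P(A_i)+\mathbb E|\eta_i|.$$
This class contributes at most $2\beta$ to (7).

**The class $\mathcal T_j$.** Put $\rho=2^{j+2}\delta$, so that $|U_i|\le\rho\le2\beta$. On $A_1$, divide the path into *episodes*. The first starts at $k_1$. An episode that starts with value $y$ ends at $\sigma$ or at the first later time of the class with $|M_k-y|>\rho/4$, whichever comes first. If it ends before $\sigma$, the next episode starts at that time.

For an episode, let $\Delta M$ and $\Delta U$ be the increments of $\widetilde M$ and $U$, and let $\Delta\eta$ be the sum of its $\eta_i$. Thus $\Delta M=\Delta U+\Delta\eta$. The increments of $U^2$ over all episodes add up to $-U_1^2\le0$. Also, $\Delta M$ has conditional mean zero at the start of its episode. Hence, by (9),
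$$\mathbb E\sum(\Delta U)^2\le-2\,\mathbb E\sum U_{\rm start}\Delta U=2\,\mathbb E\sum U_{\rm start}\Delta\eta\le4\rho\beta.$$

Every episode but the last has $|\Delta M|>\rho/4$, and one of $|\Delta U|$, $|\Delta\eta|$ is at least $|\Delta M|/2$. For such an episode,
$$\rho/4+|\Delta M|\le4|\Delta\eta|+32(\Delta U)^2/\rho.$$
In the last episode $U$ ends at zero, so $\rho/4+|\Delta M|\le5\rho/4+|\Delta\eta|$. Altogether,
$$\mathbb E\sum\bigl(\rho/4+|\Delta M|\bigr)\le8\beta+128\beta+5\rho/4\le140\beta.\tag{10}$$

At a time $k\in\mathcal T_j$, the values of $M_k$ on $\{k<\sigma\}$ have diameter at least $\rho_k>\rho/2$. So at most $m-1$ of them lie within $\rho/4=2^j\delta$ of any point $y$. Condition on the history at the start of an episode. The induction hypothesis applies with parameters $m-1$ and $j$, center $y$, the remaining times of $\mathcal T_j$, and the end of the episode as stopping time. Summing over episodes and using (10), the class contributes at most $140F(m-1,j)\beta$.

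Finally,
$$2+140\sum_{j<r}F(m-1,j)=2+140^m\binom{m+r-1}{m}\le F(m,r).\qquad∎$$

*Proof of Lemma 2.* Put $\delta=2^{-r}$ and $\sigma_{-1}=0$. For $0\le j\le r$, let $\sigma_j$ be the first time at which $M_k>2^j\delta$, or $h$ if there is none. Then $\sigma_r=h$.

Apply Lemma 3 with $z=0$ to the interval from $\sigma_{j-1}$ to $\sigma_j$, conditionally on the history at its start. For $j=0$ we have $\beta=\delta+M_0$. For $j\ge1$ the interval matters only if $\sigma_{j-1}<h$, and then $2^j\delta\le2M_{\sigma_{j-1}}$. By optional stopping, the expectation of $\beta$ over this event is at most $3M_0$. Summing over $j$ and using $F(m,j)\le F(m,r)$ proves the lemma. ∎

## Appendix C: Proof of Theorem 2

Fix $n,d,a$, and let $\varepsilon$ be small. All estimates below are uniform in $\gamma\le1/2$, the network, and the schedule. A quantity is *negligible* if it tends to zero faster than every power of $\varepsilon$. Put
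$$T=\frac{c\,\ell^2}{n\ln(1+a)},\qquad b=\lfloor T/\gamma\rfloor+1,\qquad h=\lceil12H\rceil,\qquad N=hb.$$
We may assume $T\ge1$. The delays are less than $b$, and $T\le\gamma b\le2T$. Also put
$$\mu=\frac{17c}{\ln(1+a)},\qquad m=\lfloor\mu\ell\rfloor,\qquad r=\lceil(2a+2)\log_2(1/\varepsilon)\rceil\le6a\ell.$$
We have $F(m,r)\le(140e(1+r/m))^m$, and this bound increases with $m$ and $r$. Using $1+6a/\mu\le(1+a)(1+6/\mu)$,
$$\ln F(m,r)\le\ell\,\bigl[17c+\mu\ln\bigl(140e(1+6/\mu)\bigr)\bigr].$$
Since $\mu\le25c$, we can fix an absolute $c>0$ such that
$$F(m,r)\le\varepsilon^{-1/3}.\tag{11}$$

**The backward walker.** The walker has an absorbing state $\partial$ and states $(i,\alpha)$ with $2\le i\le n$ and $0\le\alpha<b$. Fix a time $t_0$. After $k$ steps, $(i,\alpha)$ stands for $e_i(t_0-k-\alpha)$. The step from $Y_k$ to $Y_{k+1}$ is as follows.

- A state $(i,\alpha)$ with $\alpha\ge1$ moves to $(i,\alpha-1)$.
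- The state $(i,0)$ stays with probability $1-\gamma$. With probability $\gamma p_{ij}$ it *hops* to $(j,\tau_{ij}(t_0-k-1))$, or to $\partial$ if $j=1$.

Delays at negative times are set to zero. We make one independent choice for every sensor and every step. Each step is then a random map on all states, and walkers that meet stay together.

The sensors visited form the random walk with probabilities $p_{ij}$. Each hop, with the countdown that follows it, takes at most $1/\gamma+b\le2b$ steps in conditional expectation. From any state, the expected absorption time is thus at most $3Hb$, and
$$\mathbb P(Y_N\ne\partial)\le1/4.\tag{12}$$

Let $R=\lceil\varepsilon^{-1/3}\rceil$. A *block* consists of $L=(R+1)b$ consecutive steps, so that $\gamma L=\varepsilon^{-1/3-o(1)}$.

**Lemma 4.** *The probability that the random map of a block has more than $m$ states in its image is negligible.*

*Proof.* Start a walker in every state. After $b$ steps, each walker is at $\partial$, at some $(i,0)$, or in a state determined by its last hop. The number of occupied states is therefore at most $n+S$, where $S$ is binomial with parameters $(n-1)b$ and $\gamma$. The variable $n+S$ is a sum of independent Bernoulli variables, with mean at most $3nT$. Hence the expected number of sets of $m+1$ occupied states is at most $(3nT)^{m+1}$.

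Divide the range of $\alpha$ into intervals of at most $g+1$ integers, where $g=\lfloor\ell/(8\gamma)\rfloor$. At most $\lceil16T/\ell\rceil$ intervals are needed, and $(n-1)\lceil16T/\ell\rceil+1\le m$ for small $\varepsilon$. So any $m+1$ distinct states include a pair $(i,\alpha),(i,\alpha')$ with $0<\alpha'-\alpha\le g$.

These two walkers meet within $b$ steps if the first stays at $(i,0)$ for $\alpha'-\alpha$ steps. Since $\gamma\le1/2$, this has probability at least $(1-\gamma)^g\ge\varepsilon^{1/4}$. Thus $m+1$ given walkers remain distinct for $Rb$ further steps with probability at most $(1-\varepsilon^{1/4})^R$. The probability in the lemma is at most $(3nT)^{m+1}\exp(-\varepsilon^{-1/12})$, which is negligible. ∎

Let $\chi_k$ indicate a hop from $Y_k$ to $Y_{k+1}$.

**Lemma 5.** *Fix any $t_0$, any initial state, and $s\le N$. Let $f$ map states to $\mathbb R^d$, and put $M_k=\mathbb E[f(Y_s)\mid Y_k]$ for $k\le s$. Then*
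$$\mathbb E\sum_{k<s}\chi_k|M_{k+1}-M_k|\le\varepsilon^{-3/4}\,\mathbb E|f(Y_s)|+\varepsilon^{a+1}\max|f|.$$

*Proof.* First let $f$ take values in $[0,1]$. Divide the $s$ steps into at most $h$ blocks, of which only the last may be incomplete.

*Inside a block.* Let the block run from $k_0$ to $k_1$, and put $\Delta=\mathbb E|M_{k_1}-M_{k_0}|$. A hop has conditional probability at most $\gamma$, so
$$\mathbb E\sum_{k_0\le k<k_1}\chi_k|M_k-M_{k_0}|\le\gamma L\Delta.$$
Let $S$ be the number of hops in the block and $K=\lceil3\gamma L\rceil$. Optional stopping just after each of the first $K$ hops gives
$$\mathbb E\sum_{k_0\le k<k_1}\chi_k|M_{k+1}-M_{k_0}|\le K\Delta+\mathbb E(S-K)_+.$$
Here $\mathbb E(S-K)_+\le\mathbb E\,2^{S-K}\le e^{\gamma L}2^{-K}\le e^{-\gamma L}$. Summing over blocks,
$$\mathbb E\sum_{k<s}\chi_k|M_{k+1}-M_k|\le(\gamma L+K)\sum_{\rm blocks}\Delta+he^{-\gamma L}.\tag{13}$$

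*Across blocks.* Call the blocks of one parity *open* and the others *frozen*. Let $\omega$ consist of all random choices in the frozen blocks, and put $M_k^\omega=\mathbb E[f(Y_s)\mid Y_k,\omega]$.

In an open block, $M_k^\omega$ depends on $\omega$, beyond $Y_k$, only through later blocks. These are independent of the path up to the end of the open block. Jensen's inequality therefore gives
$$\Delta\le\mathbb E|M^\omega_{k_1}-M^\omega_{k_0}|.$$

Given $\omega$, the martingale $M^\omega$ is constant across each frozen block. Sample it at the starts of the open blocks and at time $s$. The first sample is the constant $\mathbb E[f(Y_s)\mid\omega]$. Each later sample, except the final one, follows a complete frozen block. By Lemma 4, outside an event of negligible probability, each of these samples takes at most $m$ values, and Lemma 2 applies. On the exceptional event the sampled variation is at most $h$. Averaging over $\omega$ and adding the two parities,
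$$\sum_{\rm blocks}\Delta\le2F(m,r)\bigl(3(r+1)\,\mathbb Ef(Y_s)+2^{-r}\bigr)+8h\,2^{-r}+\text{negligible}.$$

Now use (11), $2^{-r}\le\varepsilon^{2a+2}$, and $h\le13\varepsilon^{-a}$. The right side of (13) is at most
$$\varepsilon^{-2/3-o(1)}\,\mathbb Ef(Y_s)+\varepsilon^{a+5/3-o(1)}.$$
For vector-valued $f$, rescale and apply this bound to the positive and negative parts of the $d$ coordinates. The factors depending on $d$ are absorbed when $\varepsilon$ is small. ∎

**Stability.** Write $\|e\|_t=\max\{|e_i(t-\alpha)|:i\ge2,\ 0\le\alpha<b\}$. Consider (2) without noise, started at any time $t_*$ from any history with $\|e\|_{t_*}\le1$. Put $A=\max_{0\le s\le N}\|e\|_{t_*+s}$.

Fix $s\le N$, and start the walker at $t_0=t_*+s$ in any state. Define $\phi_k(i,\alpha)=e_i(t_0-k-\alpha)$ and $\phi_k(\partial)=0$. By (2) and (3), for $k<s$,
$$\phi_k(u)=\mathbb E[\phi_{k+1}(Y_{k+1})\mid Y_k=u]+g_k(u).\tag{14}$$
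The function $g_k$ vanishes except at the states $(i,0)$, where
$$g_k(i,0)=\gamma\sum_jp_{ij}\Xi_{ij}\,\phi_{k+1}(u_j)$$
and $u_j$ is the state reached by hopping to $j$. In particular, $\max|g_k|\le3\varepsilon\gamma A$.

Put
$$V=\mathbb E\sum_{k<s}\chi_k|\phi_{k+1}(Y_{k+1})-\phi_k(Y_k)|,\qquad\Gamma=\sum_{k<s}\mathbb E|g_k(Y_k)|.$$
Since $\sum_jp_{ij}\Xi_{ij}=0$, we may subtract $\phi_k(i,0)$ from each $\phi_{k+1}(u_j)$ in the formula for $g_k$. This gives
$$\Gamma\le3\varepsilon V.\tag{15}$$

Set $g_s=\phi_s$, and let $M^{(j)}_k=\mathbb E[g_j(Y_j)\mid Y_k]$ for $k\le j\le s$. Iterating (14) gives $\phi_k(Y_k)=\sum_{j=k}^sM_k^{(j)}$. Consequently,
$$\phi_{k+1}(Y_{k+1})-\phi_k(Y_k)=\sum_{j=k+1}^s\bigl(M^{(j)}_{k+1}-M^{(j)}_k\bigr)-g_k(Y_k).$$
Apply Lemma 5 to each $M^{(j)}$. Since $|\phi_s|\le1$ and $\varepsilon^{a+1}\gamma N\le26T\varepsilon\le1$,
$$V\le2\varepsilon^{-3/4}+(\varepsilon^{-3/4}+1)\Gamma+3\varepsilon A.$$
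With (15), for small $\varepsilon$ this yields $V\le4\varepsilon^{-3/4}+6\varepsilon A$, and then $\Gamma\le(1+A)/20$. Therefore
$$|\phi_0(Y_0)|\le\mathbb P(Y_s\ne\partial)+(1+A)/20.$$
Maximizing over $s$ and the initial state gives $A\le2$. Taking $s=N$ and using (12) gives $\|e\|_{t_*+N}\le1/4+3/20<1/2$.

**Consistency.** We have shown that the transition map over $k$ steps has norm at most $\kappa_k=2\cdot2^{-\lfloor k/N\rfloor}$, from every starting time. Restoring the noise in (2),
$$\|e\|_t\le\kappa_t\|e\|_0+\gamma\sum_{s<t}\kappa_{t-s-1}\max_{i\ge2}\Bigl|\sum_jP_{ij}\bar\nu_{ij}(s)\Bigr|.$$
The running averages tend to zero almost surely and in $L^2$, and the sequence $(\kappa_k)$ is summable. Hence $e(t)\to0$ almost surely and, by Minkowski's inequality, in mean square. ∎
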